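# A short proof of the privacy safe precision bounds for dual splitting in load flattening, with a correction on the initial price

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article gives a short, self-contained proof of the two precision bounds of Belletti, Le Floch, Moura and Bayen for quadratic load flattening with noisy messages, under their attacker model. The price is written as a running average of the messages. Expanding one square then gives a telescoping inequality that covers both algorithms and all three of their step size schedules. The incremental bound follows exactly as published. The holistic bound was published with no condition on the initial price, and we show that it is false in that form. We prove it, with the published constant, under the initial condition that its authors build into their incremental result. We also prove a version with an explicit additional term for every square integrable initial price.**

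## I. Introduction

The problems studied in this article couple $N$ agents, each with private convex constraints, through the average of their actions. Belletti, Le Floch, Moura and Bayen [1] solve them by updating a price from randomly perturbed responses (see also [2]). Their main results, Theorems 1 and 2 of [1], bound the error that remains when the privacy budget is spent. The first concerns a *holistic* descent, which polls all agents at each step. The second concerns an *incremental* descent, which polls one.

The argument in [1] obtains the regularity of the dual objective from Fenchel conjugacy and from a theorem on differentiating maxima. It then bounds the second moment of the stochastic gradient and refers to [3] for the rate. Several compact proofs of such rates are now available [4]–[7]. They combine a second moment bound with strong convexity to obtain a recursion. For decreasing steps, the recursion is solved by induction, or telescoped with weights matched to a particular schedule as in [8]. More recently, Cortild et al. [9] obtained the optimal contraction factor for non-critical constant steps from a system of Lyapunov inequalities. Chandak [10] gave an elementary analysis of contractive iterations using auxiliary iterates and induction.

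These generic analyses estimate the gradient as a whole. Here the gradient is the price, plus a constant, minus a response. We keep the price term exact and estimate only the response, which is a projection. This makes three simplifications possible.

- The second moment bound, the strong convexity inequality and the solution of the recursion are replaced by one computation, (8) below. Clearing the denominator of the step size already makes it telescope.
- That computation treats both algorithms and all the schedules of [1]. This includes the schedule with numerator $1$, for which the usual contraction factor $1-s$ at step size $s$ would lose a logarithm.
- No theorem on conjugates or on differentiating maxima is needed. The optimality condition of a projection suffices.

The ingredients have precedents. The running average form of a regularized gradient step is familiar from [11], [12], and averaged responses are used for vehicle charging in [13]. Controlling an average through the squared norm of the corresponding sum is the idea of Blackwell's approachability proof [14]. Splitting off the sampling error at the optimum, and absorbing the rest by cocoercivity, comes from [15], [16]. The squared contraction factor in (8) appears for constant steps in [9], and Lemma 1 is classical. Our contribution is the short proof obtained by combining these ideas, and the correction of the holistic statement.

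Section II states the problem and Section III derives the properties of the responses. Section IV recalls the privacy model and contains the main computation. Section V deduces the two theorems and gives the counterexample.

## II. Problem formulation

Let $\mathcal C_1,\dots,\mathcal C_N\subset\mathbb R^T$ be nonempty closed convex sets, possibly unbounded. Let $o\in\mathbb R^T$, $\sigma>0$ and $L=1+1/\sigma$. All norms are Euclidean.

**Load flattening problem** [1, Section V]:

$$
\min_{u_n\in\mathcal C_n}\ \frac12\Big\|o-\frac1N\sum_{n=1}^N u_n\Big\|^2+\frac{\sigma}{2N}\sum_{n=1}^N\|u_n\|^2 .
$$

Given a price $\lambda\in\mathbb R^T$, agent $n$ solves

$$
q_n(\lambda)=\min_{u\in\mathcal C_n}\ \langle\lambda,u\rangle+\frac\sigma2\|u\|^2 .
$$

The minimizer $u_n^*(\lambda)$, called the response, is the projection of $-\lambda/\sigma$ onto $\mathcal C_n$. The theorems of [1] measure precision by the following function $f$.

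**Dual objective:**

$$
f=\frac1N\sum_{n=1}^N f_n,\qquad f_n(\lambda)=\frac12\|\lambda\|^2+\langle\lambda,o\rangle-q_n(\lambda). \tag{1}
$$

Each $q_n$ is finite and concave, so $f$ and $f_n$ have unique minimizers $\lambda^*$ and $\lambda^{n,*}$. The gradients used by the algorithms are

$$
g_n(\lambda)=\lambda+o-u_n^*(\lambda),\qquad g=\frac1N\sum_{n=1}^N g_n .
$$

We take these formulas as definitions.

## III. Distributed responses

*1) Comparing two prices:* Fix $\mu,e\in\mathbb R^T$ and write $u_n^*(\mu)=p$ and $u_n^*(\mu+e)=p+\Delta$. The first order optimality conditions of these two responses give

$$
\langle\mu+\sigma p,\Delta\rangle\ \ge\ 0\ \ge\ \langle\mu+e+\sigma(p+\Delta),\Delta\rangle .
$$

Subtracting yields the cocoercivity inequality

$$
\langle e,\Delta\rangle\le-\sigma\|\Delta\|^2. \tag{2}
$$

In particular $\|\Delta\|\le\|e\|/\sigma$, so $g_n$ is $L$-Lipschitz.

*2) Bounding the objective:* With the same notation,

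$$
q_n(\mu+e)-q_n(\mu)=\langle e,p\rangle+\langle\mu+\sigma p,\Delta\rangle+\Big(\langle e,\Delta\rangle+\frac\sigma2\|\Delta\|^2\Big)\ \ge\ \langle e,p\rangle-\frac{\|e\|^2}{2\sigma}.
$$

Substituting in (1) gives

$$
f_n(\mu+e)\le f_n(\mu)+\langle g_n(\mu),e\rangle+\frac L2\|e\|^2 .
$$

By averaging, the same inequality holds for $f$ and $g$. At $\mu=\lambda^{n,*}$, the choice $e=-g_n(\mu)/L$ forces $g_n(\lambda^{n,*})=0$. Likewise $g(\lambda^*)=0$. This proves the lemma below.

**Lemma 1:** *The responses satisfy (2). Moreover $g(\lambda^*)=0$ and, for all $\lambda$ and $n$,*

$$
f(\lambda)-f(\lambda^*)\le\frac L2\|\lambda-\lambda^*\|^2,\qquad \|g_n(\lambda^*)\|\le L\|\lambda^{n,*}-\lambda^*\|. \tag{3}
$$

## IV. Privacy and noisy descents

### A. Privacy model

*1) Perturbed messages:* At step $i=0,1,\dots$, a set $S_i$ of $K$ agents is polled. In the holistic descent $K=N$. In the incremental descent $K=1$ and the agent is drawn uniformly at random.

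A polled agent sends $u_n^*(\lambda^{(i)})+\nu_n^{(i)}$, where the noise is centered and has variance $\eta^2>0$ in each coordinate. The noise vectors, the polls and the initial price $\lambda^{(0)}$ are mutually independent. The noisy gradient step of [1], with step size $s^{(i)}$, is the running average

$$
\lambda^{(i+1)}=(1-s^{(i)})\lambda^{(i)}+\frac{s^{(i)}}K\sum_{n\in S_i}\Big(u_n^*(\lambda^{(i)})+\nu_n^{(i)}-o\Big). \tag{4}
$$

Set $D_i=\mathbb E\|\lambda^{(i)}-\lambda^*\|^2$. We assume throughout that $D_0<\infty$. Every $D_i$ is then finite, since the responses are Lipschitz.

*2) Iteration budgets:* The model of [1] postulates that an attacker who has seen $j$ messages from an agent has mean square error $T\kappa\eta^2/j^\gamma$, where $\kappa>0$ and $0<\gamma\le1$. Privacy means that this error is at least a given $\kappa_{\min}>0$. The holistic budget is therefore

$$
M=\Big(\frac{T\kappa\eta^2}{\kappa_{\min}}\Big)^{1/\gamma}. \tag{5}
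$$

For $M>1$, the incremental budget is $N(M-1)$, by the following argument of [1]. In $1\le i\le N(M-1)$ steps, the agent polled first sends $\xi$ messages, with $\mathbb E\xi=1+(i-1)/N\le M$. Jensen's inequality then gives $\mathbb E[T\kappa\eta^2\xi^{-\gamma}]\ge\kappa_{\min}$.

### B. One estimate for both descents

*1) Clearing the denominator:* Consider step sizes

$$
s^{(i)}=\frac{\theta}{c+i},\qquad 1\le\theta\le2,\qquad c\ge\theta L. \tag{6}
$$

Fix $i$, and put $t=c+i$ and $e=\lambda^{(i)}-\lambda^*$. Let $\Delta$, $w$ and $\nu$ be the respective averages over $n\in S_i$ of

$$
u_n^*(\lambda^{(i)})-u_n^*(\lambda^*),\qquad g_n(\lambda^*),\qquad \nu_n^{(i)} .
$$

Subtracting $\lambda^*$ from (4) and multiplying by $t$ gives

$$
t\,(\lambda^{(i+1)}-\lambda^*)=(t-\theta)\,e+\theta\,(\Delta-w+\nu). \tag{7}
$$

*2) Expanding the square:* We use one fact about each of the three averages.

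- Given $e$ and $S_i$, the vector $\nu$ is centered with second moment $T\eta^2/K$.
- The vector $w$ is independent of $e$ and has mean $g(\lambda^*)=0$.
- Inequality (2) passes to the average $\Delta$, because the squared norm is convex. Since $(t-\theta)\sigma\ge\theta(L-1)\sigma=\theta$, it gives $(t-\theta)\langle e,\Delta\rangle\le-\theta\|\Delta\|^2$.

Let $v=T\eta^2/K+2\,\mathbb E\|w\|^2$, which does not depend on $i$. Squaring (7) and using $\|\Delta-w\|^2\le2\|\Delta\|^2+2\|w\|^2$, we find

$$
\begin{aligned}
t^2D_{i+1}&=(t-\theta)^2D_i+2\theta(t-\theta)\,\mathbb E\langle e,\Delta\rangle+\theta^2\,\mathbb E\|\Delta-w\|^2+\theta^2\,\frac{T\eta^2}{K}\\
&\le(t-1)^2D_i+\theta^2v ,
\end{aligned} \tag{8}
$$

as the two terms in $\|\Delta\|^2$ cancel. Summing (8) over the steps proves (9) below. If $B^2\ge\max(v,cD_0/4)$, the numerator in (9) is at most $4B^2(c+i-1)$, and (3) gives (10).

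**Lemma 2:** *For either descent with step sizes (6), and for every $i\ge0$,*

$$
D_i\le\frac{(c-1)^2D_0+\theta^2v\,i}{(c+i-1)^2}. \tag{9}
$$

*Consequently, whenever $B^2\ge\max(v,\,cD_0/4)$,*

$$
\mathbb E\big[f(\lambda^{(i)})-f(\lambda^*)\big]\le\frac{2LB^2}{c+i-1}. \tag{10}
$$

Inequality (9) is an equality for the holistic descent when $\theta=1$ and each $\mathcal C_n$ is a single point, since then $\Delta=w=0$.

## V. Application to load flattening

The holistic schedules in [1] are $(\theta,c)=(1,2L^2)$, in its Lemma 2, and $(2,2L^2)$, in its experiments. The incremental schedule is $(2,4L^2)$. All three satisfy (6). They also have $c\ge2$, so rounding a budget $i^{\max}$ down to $i=\lfloor i^{\max}\rfloor$ leaves $c+i-1\ge i^{\max}$.

### A. Privacy safe precision

*1) Holistic descent:* Here $w=0$, $v=T\eta^2/N$, $c=2L^2$ and $i^{\max}=M$. Inequality (9) gives $D_i\le\theta^2v/M+4L^4D_0/M^2$, and (3) turns this into (11) below.

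Under condition (a) below, (10) applies with $B^2=v$. Under condition (b), the two terms of (11) are at most $Lv/(2M)$ and $3Lv/(2M)$. In both cases the error is at most $2Lv/M$, which by (5) is the right side of (12). We have proved the following.

**Theorem 1:** *Run the holistic descent for $i=\lfloor M\rfloor$ steps with $s^{(j)}=\theta/(2L^2+j)$, where $\theta\in\{1,2\}$. For every initial price with $D_0<\infty$,*

$$
\mathbb E\big[f(\lambda^{(i)})-f(\lambda^*)\big]\le\frac{\theta^2L\,T\eta^2}{2NM}+\frac{2L^5D_0}{M^2}. \tag{11}
$$

*Suppose in addition that either*

- *(a) $L^2D_0\le 2T\eta^2/N$, or*
- *(b) $\theta=1$ and $4L^4D_0\le 3MT\eta^2/N$.*

*Then*

$$
\mathbb E\big[f(\lambda^{(i)})-f(\lambda^*)\big]\le2\Big(\frac{\kappa_{\min}}{T\kappa}\Big)^{1/\gamma}\,\frac TN\Big(1+\frac1\sigma\Big)\,\eta^{2(1-1/\gamma)}. \tag{12}
$$

Inequality (12) is the bound of [1, Theorem 1]. In the notation of [1], condition (a) reads $B_{\rm hol}^2\ge A_{\rm hol}^2D_0/2$. The corresponding inequality is part of the definition of $B_{\rm inc}$ there, but it is omitted for $B_{\rm hol}$.

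For a fixed problem and initial price, (a) holds for all large $\eta$. The conclusion of [1] that any precision is attainable when $\gamma<1$ therefore stands.

*2) Incremental descent:* Following [1], define

$$
\beta^2=\max\Big(\frac1N\sum_{n=1}^N\|\lambda^{n,*}-\lambda^*\|^2,\ \frac{D_0}2\Big),
$$

and take $B^2=T\eta^2+2L^2\beta^2$. By (3), $\mathbb E\|w\|^2\le L^2\beta^2$, so $v\le B^2$. With $c=4L^2$ we also have $cD_0/4=L^2D_0\le B^2$. Thus (10) applies and gives [1, Theorem 2] unchanged.

**Theorem 2:** *Let $M>1$. Run the incremental descent for $i=\lfloor N(M-1)\rfloor$ steps with $s^{(j)}=2/(4L^2+j)$. For every initial price with $D_0<\infty$,*

$$
\mathbb E\big[f(\lambda^{(i)})-f(\lambda^*)\big]\le 2\,\frac{\big(1+\frac1\sigma\big)\Big(T\eta^2+2\beta^2\big(1+\frac1\sigma\big)^2\Big)}{N\Big(\big(\frac{T\kappa\eta^2}{\kappa_{\min}}\big)^{1/\gamma}-1\Big)}. \tag{13}
$$

### B. Scope of the holistic bound

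The proofs of both theorems are complete and do not use this subsection.

*1) A condition on the initial price is necessary:* Take $\mathcal C_n=\mathbb R^T$, $\sigma=1$, $o\ne0$ and $\lambda^{(0)}=0$. Then

$$
u_n^*(\lambda)=-\lambda,\qquad \lambda^*=-o/2,\qquad f(\lambda)-f(\lambda^*)=\|\lambda-\lambda^*\|^2 .
$$

By (4), step $j$ multiplies the mean of $\lambda^{(j)}-\lambda^*$ by $1-2s^{(j)}$. Jensen's inequality gives

$$
\mathbb E\big[f(\lambda^{(i)})-f(\lambda^*)\big]\ge\frac{\|o\|^2}4\prod_{j=0}^{i-1}\big(1-2s^{(j)}\big)^2 .
$$

Both holistic schedules have $s^{(j)}\le1/4$. At $i=\lfloor M\rfloor$, this lower bound is therefore positive and independent of $N$. The right side of (12) tends to $0$ as $N\to\infty$, so (12) cannot hold unconditionally. A larger community reduces the noise, but it gains no extra steps in which to forget the initial price.

For a numerical instance, take $T=24$, $o=(1,\dots,1)$, $\theta=\eta=\kappa=\gamma=1$ and $\kappa_{\min}=1.2$, so that $M=20$. The error is at least $6\,(7/117)^2>0.021$. The right side of (12) is $4.8/N$, which is at most $0.02$ for $N\ge240$.

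*2) Other strongly convex objectives:* The same computation gives the general rate $2LB^2/(m^2i)$ of [1, Lemma 2], under the same initial condition. In this paragraph, let $f$ be any $m$-strongly convex function with $L$-Lipschitz gradient, where $L>m$. Its gradient is observed with independent centered noise of second moment $B^2$.

The function $h=f/m-\frac12\|\cdot\|^2$ is convex, and its gradient is $(1/\sigma)$-Lipschitz with $\sigma=m/(L-m)$. Every such function satisfies [17, Theorem 2.1.5]

$$
\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\sigma\|\nabla h(x)-\nabla h(y)\|^2 .
$$

Hence $-\nabla h$ satisfies (2). A noisy gradient step on $f$ of size $\theta/(m(c+i))$ is the update (4) with one agent, $o=0$, response $-\nabla h$ and $v=B^2/m^2$. Take $1\le\theta\le2$ and $c=2L^2/m^2$, and assume $L^2D_0\le2B^2$. Then (9) gives, for $i\ge1$,

$$
\mathbb E\big[f(\lambda^{(i)})-f(\lambda^*)\big]\le\frac L2D_i\le\frac{2LB^2}{m^2\,i}.
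$$

## VI. Conclusion

Both precision bounds come from one fact: the second moment of the rescaled error $(c+i-1)(\lambda^{(i)}-\lambda^*)$ grows by at most a constant at each step. The incremental bound of [1] follows as published. The holistic bound follows with its published constant under a condition on the initial price, and it fails if no such condition is imposed. The privacy guarantees are relative to the attacker model of [1], whereas Lemma 2 applies to any iteration budget.
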